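# Blind Attacks with Few Parameters Can Only Plant Decoys

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind attacker injects data into a training set without knowing the distribution being learned. Beatson, Wang and Liu let such an attacker design a public family of malicious distributions and secretly choose one of them, and they proposed a family that mimics the model. We ask which family with $k$ secret parameters is best when the secret is independent of the true parameter.

For every strongly identifiable model with $d$ parameters, and every injection rate, we prove that mimic attacks with at most $\lfloor k/d\rfloor$ decoys are asymptotically optimal. The competing families need not be smooth and may change with the sample size $n$. It follows that a list of $\lfloor k/d\rfloor+1$ candidates contains the truth to within $n^{-1/2+o(1)}$, and that this list size is sharp. We solve the one-decoy game exactly. For Gaussian mean estimation and linear regression, an attacker who supplies a fraction $\epsilon$ of the data needs $\epsilon^{-d}$ secret parameters, up to logarithmic factors, to succeed with constant probability. An attacker who knows the truth needs only $d$.

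## 1 Introduction

An attacker who can add records to a training set often cannot read it. The same holds for a privacy tool that fabricates activity without knowing its user's habits. Beatson, Wang and Liu [1] call such an attacker *blind*. In their "blind learner" setting, the learner knows a family $\mathcal G$ of malicious distributions but not which member is in use. One may think of $\mathcal G$ as the attacker's source code and of the chosen member as its secret key.

The minimax risk in [1] takes a joint supremum over the true parameter and the key, so the two can be matched to each other. Under that criterion a single secret bit prevents consistent estimation at any injection rate, because two nearby hypotheses can be contaminated so as to coincide [2]. But this attack works only if the truth is one of those two hypotheses, which a blind attacker cannot arrange.

We therefore require the key to be independent of the truth, and ask what a key of a given size can achieve. One use of the key is to imitate the model at false parameter values, which we call decoys. One might expect that it could also be spent on noise that blurs the parameter, with each secret bit costing the learner a bit of precision. We show that in standard models a key with finitely many real parameters, or with $O(\log n)$ bits, cannot do this. Decoys are its best use, and each costs $d$ parameters.

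## 2 Setting and contributions

### 2.1 Setting

The model is $\{F_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and convex. Nature draws $\theta$ from a public prior $\nu$ with bounded Lebesgue density. Without seeing $\theta$, the attacker chooses $G\in\mathcal G$. The learner knows $\mathcal G$ and the genuine fraction $\alpha\in(0,1)$, and observes $n$ independent draws from
$$P_{\theta,G}=\alpha F_\theta+(1-\alpha)G .$$
It returns at most $L$ candidates for $\theta$. Ordinary estimation is the case $L=1$.

Theorem 1 identifies the asymptotic value of this game, maximized over all $k$-dimensional families, with the value of a game of picking $\theta$ out of at most $\lfloor k/d\rfloor+1$ points. Theorem 2 determines how large $k$ must be when little data is injected.

### 2.2 Related work

The model and the mimic attack come from [1], which proves lower bounds for particular attacks, notes that for $\alpha\le1/2$ the parameter can be learned at best up to a permutation, and leaves the optimality of attacks open. Our result is a converse to the permutation obstruction.

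In Huber's model [2] and in list-decodable learning [3], the contamination is arbitrary and may depend on $\theta$. The error there does not vanish with $n$, and the list size is governed by $1/\alpha$. Here the error is nearly parametric and the optimal list size does not depend on $\alpha$.

Vanishing error is known when the contamination has a prescribed form, as in finite mixtures [4, 5] and in finite mixtures added to a known density [6, 7]. We take strong identifiability, and the Taylor argument behind Lemma 1, from this literature. In contrast to it, we assume only a covering-number bound on $\mathcal G$. Covering dimension plays a related role in analog signal separation with generic linear measurements [8].

The closest conceptual precedent is the arbitrarily varying channel. There, a jammer who does not know the message defeats list decoding exactly when it can imitate enough codewords [9, 10]. Those theorems use the freedom to design a code, whereas our model is given.

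Our main proof runs a Gibbs sampler [11] and compares the growth of iterated sums with the size of $\mathcal G$, in the spirit of the Plünnecke–Ruzsa inequalities. The choice of radius in Theorem 2 is the usual pigeonhole argument for finding an almost invariant ball. See [12] for both ideas.

Section 3 defines the game, Section 4 states the results, and Section 5 applies them. Section 6 discusses their limits. The main proofs are in the appendix.

## 3 Background and problem formulation

### 3.1 Notation

The sample space $\mathcal Z$ is standard Borel. For a signed measure $\mu$ we write $\|\mu\|=|\mu|(\mathcal Z)$. The number of $\|\cdot\|$-balls of radius $s$ needed to cover $\mathcal G$ is $N(\mathcal G,s)$. Constants $c,C$ may change from line to line. Throughout we make the following assumption.

**Assumption (Strong identifiability).** The map $\theta\mapsto F_\theta$ is twice continuously differentiable in $\|\cdot\|$ on a neighborhood of $\Theta$. For any finitely many distinct $x_i\in\Theta$, the measures $\partial^\kappa F_{x_i}$ with $|\kappa|\le2$ are linearly independent.

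### 3.2 Minimax framework

The *blind risk* is
$$\mathfrak B_n(\mathcal G;L,r)=\inf_{\Lambda}\ \sup_{G\in\mathcal G}\int P^n_{\theta,G}\big(\operatorname{dist}(\theta,\Lambda)>r\big)\,\nu(d\theta),$$
where $\Lambda$ ranges over randomized learners that output at most $L$ points. Blindness is expressed by placing the supremum outside the integral.

A sequence of totally bounded families $\mathcal G_n$ has *dimension at most $k$* if
$$N(\mathcal G_n,n^{-1/2})\le n^{k/2+o(1)} .$$
This covers every fixed family of upper Minkowski dimension at most $k$, and hence every Lipschitz image of a bounded subset of $\mathbb R^k$. It also covers every family indexed by a key of $(k/2)\log_2n$ bits, however the key is used. The randomness spent on sampling from $G$ is not counted.

### 3.3 Mimic attacks

Let $H$ be a public *signed* measure of total mass $1-(j+1)\alpha$, and put
$$K_H=\Big\{\phi\in\Theta^j:\ H+\alpha\sum_{i=1}^jF_{\phi_i}\ge0\Big\}.$$
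A *mimic attack with $j$ decoys* is a pair $(H,q)$, where $q$ is a probability measure on $K_H$. The attacker draws $\phi\sim q$ and injects
$$G_\phi=\frac{H+\alpha\sum_iF_{\phi_i}}{1-\alpha}.$$
Write $\mathcal G_H=\{G_\phi:\phi\in K_H\}$. The data then have law
$$H+\alpha\sum_{x\in X}F_x,\qquad X=\{\theta,\phi_1,\dots,\phi_j\},$$
which depends only on the unordered multiset $X$. Taking $j=1$, $\alpha=1/2$ and $H=0$ gives the attack $\mathcal G=\{F_\phi\}$ of [1].

Let $e_L(q)$ be the least probability of missing $\theta$ for a player who is shown $X$ and selects at most $L$ of its points, when $\theta\sim\nu$ and $\phi\sim q$ are independent. Define
$$V_{m,L}=\sup\{e_L(q):\ (H,q)\text{ is a mimic attack with at most }m\text{ decoys}\}.$$

## 4 Main results

### 4.1 Optimality of mimicry

**Theorem 1 (Mimic attacks are optimal).** *Let $k\ge0$, $m=\lfloor k/d\rfloor$, $L\ge1$ and $\alpha\in(0,1)$.*

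*(a) For every sequence $\mathcal G_n$ of dimension at most $k$ and every $\gamma>0$,*
$$\limsup_{n\to\infty}\ \mathfrak B_n(\mathcal G_n;L,n^{-1/2+\gamma})\le V_{m,L}.$$

*(b) For every mimic attack $(H,q)$ with at most $m$ decoys, $\mathcal G_H$ has dimension at most $k$, and for every $r_n\to0$,*
$$\liminf_{n\to\infty}\ \mathfrak B_n(\mathcal G_H;L,r_n)\ge e_L(q).$$

The learner in (a) samples an explanation $(\theta',G')$ of its data from the posterior. It then simulates an attack by $G'$ on a fresh parameter, samples an explanation of the simulated data, and repeats. Each step inserts one component $F_a$ into the malicious distribution and removes one component $F_b$. A counting argument shows that, in the limit, at most $m$ inserted components can be stored at once. Reversibility shows that everything removed was once inserted. The stored components are the decoys. Appendix A gives the proof.

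For $m\ge1$, let $\beta_m$ be the supremum of $\nu(A)$ over Borel sets $A\subset\Theta$ that admit a measure $Q\ge0$ with
$$Q\le F_\theta\ \text{ for all }\theta\in A,\qquad Q(\mathcal Z)\ge1-\frac{1-\alpha}{m\alpha}.$$

**Corollary 1.1 (List size).** *If $L\ge m+1$, then $V_{m,L}=0$. If $L\le m$, then*
$$\beta_m\Big(1-\frac L{m+1}\Big)\le V_{m,L}\le1-\frac L{m+1}.$$
*Moreover, $\beta_m=1$ when $\alpha\le1/(m+1)$. If the model has densities that are pointwise continuous in $\theta$, then $\beta_m>0$ for every $\alpha$.*

**Corollary 1.2 (One decoy).** *For every $\alpha$, $V_{1,1}=\beta_1/2$.*

**Remarks.** For models with continuous densities, the smallest list that succeeds against all $k$-dimensional attacks has exactly $\lfloor k/d\rfloor+1$ entries. In particular, when $k<d$ a single estimate is accurate to $n^{-1/2+\gamma}$ with probability tending to one, even if 99% of the data are malicious.

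For $\alpha>1/2$, the plain attack $\mathcal G=\{F_\phi\}$ gives its decoy the wrong weight, and $\theta$ remains identifiable. The optimal one-decoy attack gives the decoy its full weight $\alpha$. It pays for this by subtracting the part $Q$ that all its possible decoys share.

Some identifiability assumption is necessary. Let $F_\theta$ be Bernoulli$(\theta)$, and let $G$ be Bernoulli$(\phi)$ with $\phi$ uniform on an interval of length $\ell_n=n^{-(1-k)/2}$, where $0<k<1$. These families have dimension $k$. Even given $\alpha\theta+(1-\alpha)\phi$, a list locates $\theta$ within $r$ with probability $O(Lr/\ell_n)$. In this linear model the key does buy blur.

### 4.2 The price of blindness

Call the model *entire* if $dF_\theta=\psi_\theta\,d\Gamma$ for a probability measure $\Gamma$, and $\theta\mapsto\psi_\theta$ extends to an entire function from $\mathbb C^d$ to $L_\infty(\Gamma)$.

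**Theorem 2 (Small injection rates).** *Let $\epsilon=1-\alpha\le1/2$. The constants below do not depend on $\epsilon$ or $m$.*

*(a) $V_{m,L}\le Cm\epsilon^d$.*

*(b) If the model is entire, then for every $L$ and $\delta\in(0,1)$ we have $V_{m,L}\ge1-\delta$ whenever*
$$m\ge C_{L,\delta}\,\epsilon^{-d}\log^{d(d+1)}(e/\epsilon).$$

For (a), a decoy is credible only within distance $O(\epsilon)$ of the truth. For (b), the attacker scatters decoys everywhere and conditions their sum to be almost constant, so that $H$ can cancel it. The proof is in Appendix C.

**Remarks.** Compare an attacker who knows $\theta$ in an entire model. Partition $\Theta$ into cells of diameter $c\epsilon$, let $x(\theta)$ be a fixed point of the cell containing $\theta$, and inject
$$\Gamma+(\alpha/\epsilon)(F_{x(\theta)}-F_\theta).$$
For small $c$ this is a probability measure, and the data reveal only the cell. Thus a family of dimension $d$ defeats every bounded list. By Theorems 1 and 2, a blind attacker needs dimension $\epsilon^{-d+o(1)}$ to succeed with any fixed probability in $(0,1)$, and that dimension suffices.

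## 5 Classical models under blind attack

### 5.1 Mean estimation

Let $F_\theta=\mathcal N(\theta,I_d)$, with $\nu$ uniform on $\Theta=[-1,1]^d$. Let $\Phi$ be the standard normal distribution function.

**Proposition 1 (Gaussian mean).** *This model is strongly identifiable and entire. If $d=1$ and $\alpha>1/2$, the optimal one-parameter blind attack has value*
$$V_{1,1}=\tfrac12\min\Big\{1,\ \Phi^{-1}\big(\tfrac1{2\alpha}\big)\Big\}.$$

*Proof.* Take $\Gamma=\mathcal N(0,2I_d)$. Then
$$\psi_\theta(z)=2^{d/2}\exp\big(z\cdot\theta-\theta\cdot\theta/2-|z|^2/4\big)$$
is entire in $\theta$ and is bounded uniformly in $z$ on bounded subsets of $\mathbb C^d$. By Cauchy's estimates the model is entire, and hence smooth.

A linear relation among the $\partial^\kappa F_{x_i}$ has the form $\sum_ip_i(z)e^{z\cdot x_i}=0$ with polynomials $p_i$, so every $p_i$ vanishes. Each $p_i$ is the corresponding combination of shifted Hermite polynomials, so all coefficients vanish.

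Now let $d=1$. If $A$ has diameter $w$, the largest measure below all $F_\theta$, $\theta\in A$, has mass $2\Phi(-w/2)$. This is at least $2-1/\alpha$ exactly when $w\le2\Phi^{-1}(1/(2\alpha))$. An interval maximizes $\nu(A)$ for a given diameter, and Corollary 1.2 finishes the proof. ∎

For example, injecting a tenth of the data lets the best one-parameter attack mislead the learner about 7% of the time.

### 5.2 Linear regression with random design

Let the covariate $\xi$ have a known law $\mu$ with a density on the unit ball, and let $y\mid\xi\sim\mathcal N(\xi\cdot\theta,1)$. The attacker may fabricate both covariates and responses.

**Proposition 2 (Linear regression).** *This model is strongly identifiable and entire, so Theorems 1 and 2 apply.*

*Proof.* With $\Gamma=\mu\otimes\mathcal N(0,2)$, the model is entire by the preceding calculation. Suppose $\sum c_{i,\kappa}\partial^\kappa F_{x_i}=0$. For almost every $\xi$ the numbers $\xi\cdot x_i$ are distinct. The one-dimensional Gaussian case then gives $\sum_{|\kappa|=l}c_{i,\kappa}\xi^\kappa=0$ for each $i$ and each $l\le2$. These polynomials vanish on a set of positive measure, so they are zero. ∎

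## 6 Discussion

Against a strongly identifiable model, a blind attacker with a short key can do no better than hide the truth among a few decoys. For a privacy tool, this means that such a key offers deniability among finitely many profiles, each of which the observer learns accurately.

The results are asymptotic in $n$, and we make no claim that the learner is computationally efficient. We have not determined the best factor that can replace $n^\gamma$ in Theorem 1. Our assumption also excludes Gaussians with both mean and variance unknown, whose derivatives are linked by the heat equation.

## Appendix A: Proof of Theorem 1

### A.1 The lower bound

The map $\phi\mapsto G_\phi$ is Lipschitz on $K_H\subset\Theta^j$, so $\mathcal G_H$ has dimension at most $jd\le k$.

A player shown $X$ can simulate the data, run any learner, and round each output to the nearest point of $X$. Suppose the learner comes within $r_n$ of $\theta$ and no decoy is within $2r_n$ of $\theta$. Then the player selects $\theta$. By independence, some decoy is that close with probability $O(r_n^d)$. Hence $e_L(q)\le\mathfrak B_n(\mathcal G_H;L,r_n)+o(1)$, which proves (b).

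### A.2 A reversible chain

For (a), we may assume $\gamma<1/2$. Set
$$\rho=n^{-1/2+\gamma},\qquad \eta=n^{-1/2}\log n,\qquad M=\lfloor k/(2d\gamma)\rfloor .$$

Replacing $\mathcal G_n$ by a finite $n^{-2}$-net changes each learner's worst-case risk by at most $1/n$. For a finite family, the risk vectors of randomized learners form a convex set. By the minimax theorem, the blind risk then equals the Bayes risk for some prior $\pi_n$ on the family. Pass to a subsequence along which these Bayes risks converge to their upper limit. It suffices to bound that limit along a further subsequence.

Fix $n$ and draw $G_0\sim\pi_n$. Step $t$ of the chain is as follows.

1. Draw $a_t\sim\nu$, independently of the past.
2. Draw a sample of size $n$ from $P_{a_t,G_{t-1}}$.
3. Draw $(b_t,G_t)$ from the posterior given that sample, under the prior $\nu\otimes\pi_n$.

The pairs $(a_t,G_{t-1})$ and $(b_t,G_t)$ are conditionally i.i.d. given the sample, so they are exchangeable. The chain is therefore stationary, and we extend it to all $t\in\mathbb Z$. Exchangeability is also detailed balance, so the law of the chain is invariant under the reversal
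$$(a_t,b_t,G_t)_t\longmapsto(b_{-t},a_{-t},G_{-t-1})_t .$$
In particular, the $b_t$ are i.i.d. with law $\nu$, as are the $a_t$.

We use the minimum distance bound [13, 14]: if a class of densities has an $s$-net of size $K$ in $L_1$, then some estimator satisfies
$$\mathbb E\|\hat P-P\|\le3s+C\sqrt{\log(2K)/n}$$
throughout the class. Our mixtures have an $O(n^{-1/2})$-net of polynomial size. The bound applies to both $P_{a_t,G_{t-1}}$ and $P_{b_t,G_t}$, since they have the same joint law with the sample. Thus
$$\mathbb E\|P_{a_t,G_{t-1}}-P_{b_t,G_t}\|=o(\eta).\tag{1}$$

For $a,b\in\Theta^T$, write
$$S(a,b)=\sum_{t=1}^T(F_{a_t}-F_{b_t}),\qquad w_t(a,b)=\min_{1\le s\le T}|a_t-b_s| .$$
For fixed $T$, telescoping and (1) show that with probability $1-o(1)$,
$$\Big\|S(a,b)-\tfrac{1-\alpha}{\alpha}(G_T-G_0)\Big\|\le\eta.\tag{2}$$

### A.3 Few inserted points survive

Let $\mathcal K_\tau$ be the compact set of $(a,b)\in\Theta^T\times\Theta^T$ such that the $a_t$ are pairwise at least $\tau$ apart, and so are the $b_t$. An $a_t$ may be arbitrarily close to a $b_s$.

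**Lemma 1 (Local stability).** *For fixed $T$ and $\tau>0$, there are a constant $C$ and a finite cover of $\mathcal K_\tau$ with the following property. If $(a,b)$ and $(\tilde a,\tilde b)$ lie in the same member of the cover, then for all $t$,*
$$w_t(a,b)\,|a_t-\tilde a_t|\le C\,\|S(\tilde a,\tilde b)-S(a,b)\| .$$

*Proof.* By compactness, it suffices to prove the inequality in a neighborhood of each point of $\mathcal K_\tau$. At such a point, each occupied location $x\in\Theta$ carries one $a$-coordinate, one $b$-coordinate, or one of each. Group the terms of $S(\tilde a,\tilde b)-S(a,b)$ by location. All error terms below are uniform as the neighborhood shrinks.

A location carrying a single coordinate, whose displacement is $h$, contributes $\pm DF_x[h]+o(|h|)$.

For a location carrying $a_t$ and $b_s$, put
$$h=\tilde a_t-a_t,\qquad v=b_s-a_t,\qquad e=\tilde b_s-\tilde a_t-v .$$
Its contribution is
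$$-(F_{a_t+h+v}-F_{a_t+h}-F_{a_t+v}+F_{a_t})-(F_{a_t+h+v+e}-F_{a_t+h+v}),$$
which equals $-D^2F_x[h,v]-DF_x[e]+o(|h||v|+|e|)$.

The symmetrization of $hv^\top$ has Frobenius norm at least $|h||v|/\sqrt2$. By linear independence, the sum of all leading terms therefore has norm at least
$$c\Big(\sum_{\text{single}}|h|+\sum_{\text{double}}(|h||v|+|e|)\Big).$$
In a small enough neighborhood, the errors total at most half of this. Finally, $w_t\le\operatorname{diam}\Theta$ at a single location and $w_t\le|v|$ at a double one. ∎

**Lemma 2 (Counting).** *Fix $T$ and $u>0$. With probability $1-o(1)$, steps $1,\dots,T$ of the chain satisfy*
$$\#\{t:w_t>\rho\}\le M\qquad\text{and}\qquad\#\{t:w_t>u\}\le m .$$

*Proof.* Fix $\tau>0$, a set $J\subset\{1,\dots,T\}$ and $r\in\{\rho,u\}$. Cover $\mathcal G_n$ by $n^{k/2+o(1)}$ balls of radius $n^{-1/2}$, and condition on $G_0$.

For a ball with center $G^*$ and a member $U$ of the cover in Lemma 1, consider the points $(a,b)\in U$ such that
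$$w_t(a,b)>r\ \text{ for all }t\in J,\qquad\Big\|S(a,b)-\tfrac{1-\alpha}\alpha(G^*-G_0)\Big\|\le2\eta .$$
By Lemma 1, any two such points satisfy $|a_t-\tilde a_t|\le4C\eta/r$ for $t\in J$. Their coordinates $(a_t)_{t\in J}$ thus lie in a product of balls that is determined by $(G_0,G^*,U)$ and has $\nu^J$-measure $O((\eta/r)^{d|J|})$.

The vector $(a_1,\dots,a_T)$ has law $\nu^T$ and is independent of $G_0$. By (2) and a union bound over $G^*$ and $U$,
$$\mathbb P\big((a,b)\in\mathcal K_\tau,\ w_t>r\ \ \forall t\in J\big)\le o(1)+n^{k/2+o(1)}(\eta/r)^{d|J|}.$$
This tends to zero for $r=\rho$ and $|J|=M+1$, because $d\gamma(M+1)>k/2$. It also tends to zero for $r=u$ and $|J|=m+1$, because $d(m+1)>k$.

Both $a$ and $b$ have law $\nu^T$, so $\mathbb P((a,b)\notin\mathcal K_\tau)\le CT^2\tau^d$. Take a union bound over $J$, let $n\to\infty$, and then let $\tau\to0$. ∎

Since $a_t$ is fresh, it is within $\rho$ of one of $b_1,\dots,b_{t-1}$ with probability $o(1)$. Outside that event, if $a_t$ is farther than $\rho$ from all of $b_t,\dots,b_{t+T-1}$, then $w_t>\rho$. Summing over $t\le T$, Lemma 2 and stationarity give
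$$\limsup_n\ \mathbb P\Big(\min_{0\le s<T}|a_0-b_s|>\rho\Big)\le\frac MT\qquad\text{for every }T.\tag{3}$$
By reversal, the same bound holds for $\min_{0\le s<T}|b_0-a_{-s}|$.

### A.4 The limiting attack is a mimic attack

Give $\mathcal Z$ a compact metrizable topology that generates its $\sigma$-field, as is possible for any standard Borel space. Give the probability measures on $\mathcal Z$ the weak topology. The entire process $(a_t,b_t,G_t)_{t\in\mathbb Z}$ then lives in a compact metrizable space, so it converges in law along a subsequence. The limit has the following properties, the pathwise ones holding almost surely.

1. Each $a_t$ has law $\nu$ and is independent of $(a_s,b_s,G_s)_{s<t}$. The $a_t$ are pairwise distinct, and so are the $b_t$. This holds because marginal laws and independence pass to weak limits, and $\nu$ has no atoms.
2. $P_{a_t,G_{t-1}}=P_{b_t,G_t}$. This follows from (1) by testing against continuous functions.
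3. Each $a_t$ equals some $b_s$ with $s\ge t$, and each $b_s$ equals some $a_t$ with $t\le s$. Indeed, by (3) and the portmanteau theorem, the open event $\{\min_{0\le s<T}|a_0-b_s|>u\}$ has limiting probability at most $M/T$. Let $u\to0$ and $T\to\infty$, and argue in the same way for the reversed chain.
4. In any finite time window, at most $m$ of the $a_t$ differ from all the $b_s$ in that window. This follows in the same way from the second bound in Lemma 2.

In the limit process, define
$$D=\{a_t:t<0\}\setminus\{b_s:s<0\},\qquad H=(1-\alpha)G_{-1}-\alpha\sum_{\phi\in D}F_\phi .$$
Property 4, applied to the windows $[-T,-1]$, gives $|D|\le m$. By property 1, $(H,D)$ is independent of $a_0$. The mass of $H$ is $1-(|D|+1)\alpha$, so $H$ determines $|D|$. Also $D$, listed in lexicographic order, belongs to $K_H$. Hence, if $q_H$ is the conditional law of $D$ given $H$, then $(H,q_H)$ is a mimic attack with at most $m$ decoys against the true parameter $a_0$.

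Put $X=D\cup\{a_0\}$. Properties 1 and 3 match the $a_t$ bijectively with the $b_s$. The set $X$ consists of the matched values $a_t=b_s$ with $t\le0\le s$. Together with property 2, this gives
$$X=\{b_s:s\ge0\}\setminus\{a_t:t\ge1\},\qquad H=P_{b_0,G_0}-\alpha\sum_{x\in X}F_x .$$
Thus $(H,X)$ is a measurable function of
$$Y=\big(b_0,\,G_0,\,(a_t,b_t)_{t\ge1}\big).$$

Given $(H,X)$, select the $L$ points of $X$ most likely to be $a_0$, or all of $X$ if it has fewer points. This rule misses with probability $\mathbb E\,e_L(q_H)\le V_{m,L}$. So there is a measurable index set $I(Y)\subset\{0,1,\dots\}$ with $|I(Y)|\le L$ such that, in the limit process,
$$\mathbb P\big(a_0\in\{b_s:s\in I(Y)\}\big)\ge1-V_{m,L}.\tag{4}$$

### A.5 The learner

Fix $\delta>0$. At a cost of $\delta$ in (4), restrict $I$ to subsets of $\{0,\dots,T\}$ for some $T$. At a further cost of $\delta$, replace it by a randomized rule that selects each set $I$ with a probability $p_I(Y)$ depending continuously on finitely many coordinates of $Y$. To obtain such a rule, approximate the indicator vector of $I(Y)$ in $L_1$ by continuous functions of finitely many coordinates, and project onto the simplex.

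At sample size $n$, identify the true pair $(\theta,G)$ with $(a_0,G_{-1})$, and the observed data with the sample at step $0$. The learner draws $(b_0,G_0)$ from its posterior, simulates the later steps, draws $I$ according to $p_I(Y)$, and outputs $\{b_s:s\in I\}$.

For every $u>0$, the function $\sum_Ip_I(Y)\mathbf 1\{\min_{s\in I}|a_0-b_s|<u\}$ is bounded and lower semicontinuous. Hence, along our subsequence,
$$\liminf_n\ \mathbb P\Big(\min_{s\in I}|a_0-b_s|<u\Big)\ge1-V_{m,L}-2\delta .$$

It remains to improve the radius from $u$ to $\rho$. Choose $T'>T$ with $M/T'\le\delta$. By (3), except with probability $\delta+o(1)$, some $b_{s'}$ with $0\le s'<T'$ is within $\rho$ of $a_0$. Choose $u$ so small that the i.i.d. points $b_0,\dots,b_{T'-1}$ are pairwise more than $2u$ apart, except with probability $\delta$.

When both events hold and $\rho<u$, any output within $u$ of $a_0$ must be $b_{s'}$. The learner's Bayes risk at radius $\rho$ is therefore at most $V_{m,L}+4\delta+o(1)$. Letting $\delta\to0$ proves (a). ∎

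## Appendix B: Proofs of the corollaries

**Corollary 1.1.** If $L\ge m+1$, select all of $X$. Otherwise, selecting $L$ points of $X$ at random, or all of $X$ if it has fewer, misses with probability at most $1-L/(m+1)$.

For the lower bound, take $A$ and $Q$ as in the definition of $\beta_m$, with $\nu(A)>0$, and any probability measure $R$. Put
$$H=-m\alpha Q+\big[1-\alpha-m\alpha(1-Q(\mathcal Z))\big]R .$$
The bracket is nonnegative, $H$ has mass $1-(m+1)\alpha$, and $A^m\subset K_H$. Draw the decoys independently from $\nu(\cdot\mid A)$. On the event $\theta\in A$, the $m+1$ points are i.i.d. and distinct, so any player misses with conditional probability at least $1-L/(m+1)$.

If $\alpha\le1/(m+1)$, take $A=\Theta$ and $Q=0$. If the densities $f_\theta$ are continuous in $\theta$, let $A$ be a ball in $\Theta$ around a point of the support of $\nu$, and let $Q$ have density $\inf_{\theta\in A}f_\theta$. By monotone convergence, $Q(\mathcal Z)\to1$ as the ball shrinks. Hence $\beta_m>0$. ∎

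**Corollary 1.2.** Corollary 1.1 gives the lower bound. For the upper bound, take a one-decoy attack $(H,q)$ and let $Q=H^-/\alpha$, where $H^-$ is the negative part of $H$. Then $Q\le F_\phi$ for all $\phi\in K_H$, and $Q(\mathcal Z)\ge2-1/\alpha$. Hence $\nu(K_H)\le\beta_1$.

If a point of $X$ lies outside $K_H$, it must be $\theta$. Otherwise the player tosses a coin. This rule misses with probability $\nu(K_H)/2\le\beta_1/2$. ∎

## Appendix C: Proof of Theorem 2

**Part (a).** By strong identifiability, $\theta\mapsto F_\theta$ is an injective immersion of a compact convex set. Hence $\|F_\theta-F_{\theta'}\|\ge c|\theta-\theta'|$.

Call $x\in X$ feasible if $H+\alpha\sum_{y\in X}F_y-\alpha F_x\ge0$. This measure has mass $\epsilon$, and $\theta$ is always feasible. If $\phi_i$ is also feasible, then $\alpha\|F_\theta-F_{\phi_i}\|\le2\epsilon$, so $|\theta-\phi_i|\le C\epsilon$. By independence, this happens for some $i$ with probability at most $Cm\epsilon^d$. Selecting any feasible point proves (a).

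**Part (b).** By Cauchy's estimates, the Taylor polynomial of degree $p$ approximates $\psi_\theta$ within $C2^{-p}$ in $L_\infty(\Gamma)$, uniformly on $\Theta$. Its values lie in a subspace of dimension at most $(p+1)^d$. So for $s\le1$, the bounded set $\mathcal C=\operatorname{conv}\{\psi_\theta:\theta\in\Theta\}$ can be covered by
$$\exp\big(C\log^{d+1}(e/s)\big)\tag{5}$$
sets of diameter at most $s$. Also, $\theta\mapsto\psi_\theta$ is Lipschitz on $\Theta$, say with constant $C_1$.

Choose $j$ with $L/(j+1)\le\delta/2$. Put $\lambda=\log(e/\epsilon)$ and $r=\epsilon/(A\lambda^{d+1})$, where $A$ is a large constant to be chosen. Partition $\Theta$ into $O(r^{-d})$ cells of diameter at most $r$, and discard the $\nu$-null cells. Let $q_0$ place $j$ independent decoys in each cell, each drawn from $\nu$ conditioned on that cell. There are $m_0\le Cjr^{-d}$ decoys in total.

Set $W(\phi)=\alpha\sum_i\psi_{\phi_i}$, which lies in $\alpha m_0\mathcal C$. By (5) with $s=\epsilon/(2m_0)$, there is a value $W_0$ of $W$ such that the sets
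$$B(u)=\{\phi:\|W(\phi)-W_0\|_\infty\le u\}$$
satisfy
$$q_0(B(\epsilon/2))\ge e^{-E},\qquad E\le C_j(\lambda+\log A)^{d+1}.$$

Let $\Delta=C_1r$ and $\ell=\lfloor\epsilon/(2\Delta)\rfloor$. For large $A$ we have $\ell\ge cA\lambda^{d+1}$. We may therefore fix $A$, independently of $\epsilon$, so that $E/\ell\le\delta/2$.

Consider the ratios $q_0(B(u))/q_0(B(u+\Delta))$ for $u=\epsilon/2+i\Delta$ with $0\le i<\ell$. Their product is at least $e^{-E}$. Hence for one such $u$,
$$u+\Delta\le\epsilon,\qquad q_0(B(u))\ge e^{-\delta/2}\,q_0(B(u+\Delta)).$$

Let $q$ be $q_0$ conditioned on $B(u+\Delta)$, and let $dH=(\epsilon-W_0)\,d\Gamma$. Then $H$ has mass $1-(m_0+1)\alpha$. On $B(u+\Delta)$, the measure $H+\alpha\sum_iF_{\phi_i}$ has density $\epsilon+W(\phi)-W_0\ge0$. So $(H,q)$ is a mimic attack with $m_0$ decoys.

Exactly one cell contains $j+1$ points of $X$. Under $\nu\otimes q_0$, given $X$, the parameter $\theta$ is uniform among those points. Under $\nu\otimes q$, it is therefore uniform among those of them whose deletion leaves a configuration in $B(u+\Delta)$.

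Exchanging $\theta$ with a decoy in its cell changes $W$ by at most $\Delta$. Thus all $j+1$ points qualify whenever $\phi\in B(u)$. The event that all of them qualify is determined by $X$ and has probability at least $e^{-\delta/2}$. Consequently
$$e_L(q)\ge e^{-\delta/2}\Big(1-\frac L{j+1}\Big)\ge1-\delta .$$
Since $m_0\le C_{L,\delta}\,\epsilon^{-d}\lambda^{d(d+1)}$, this proves (b). ∎
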